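\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}
\newtheorem*{primary}{Primary algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rinf}{\mathbb{R}_{-\infty}}

\title{A short proof of convergence and informativeness for simultaneous confidence bounds in graphical group sequential tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simultaneous confidence bounds of Kluge and Brannath for graphical group sequential tests are considered. Their main theorem states that a lower and an upper iteration converge monotonically to these bounds from all valid starting vectors, and that the bounds are informative. A short, self-contained proof is given under the same assumptions, in particular that the nominal levels are continuous and strictly increasing in the overall level. The two iterations enclose the confidence bounds, and along both of them the sum of the p-values tends to the significance level. This forces the two limits to agree. The argument needs no uniqueness theorem for the limiting equations, no continuity of the local levels and no study of the limit as a function of the significance level. The required properties of the local levels are read off from a random walk on the graph. Repeated and sequential p-values, non-complete graphs and bounds equal to $-\infty$ are treated together.
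\end{abstract}

\section{Introduction}
The graphical tests of \citealp{bretz2009graphical} control the family-wise error rate in a clinical trial by passing the level of each rejected hypothesis along the arrows of a weighted graph. \citealp{maurer2013multiple} carried them over to group sequential designs (GSD). Simultaneous confidence intervals (SCIs) that reproduce the decisions of a graphical test are available from \citealp{SB08}, but they often say no more about a rejected hypothesis than the rejection itself. \citealp{BKS} therefore proposed \emph{informative} bounds, which grow with the evidence against the hypothesis, and \citealp{KB} extended them to GSD.

The vector $L$ of these bounds is defined by projecting a confidence set that involves uncountably many Bonferroni tests. The main theorem of \citealp{KB} makes this definition usable. It says that (a) a lower iteration increases to $L$, (b) an upper iteration decreases to $L$, and (c) $L$ is informative.

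The existing proof is spread over two papers. \citealp{BKS} derive continuity and monotonicity properties of the local levels from the graphical update algorithm, and show separately that the levels sum to $\alpha$. They obtain (a) from three results: the iteration stays below $L$ if it starts there, its limit does not depend on the starting vector, and the limit is at least $L$. For the last result, the limit is studied as a function of the significance level. They also prove (c). \citealp{KB} add (b) by passing to the limit in each equation of the upper iteration and quoting that the limiting system has $L$ as its only solution. The later work of \citealp[Theorem~2]{BK}, on a related algorithm for more general weights, also relies on such a uniqueness result.

In this paper we prove (a) and (b) at the same time, so that each iteration identifies the limit of the other. A direct comparison with the points of the confidence set places $L$ between the two iterations. We then \emph{add} the $m$ equations of an iteration step before taking the limit. The graph drops out of this sum, and what remains is that the p-values add up to $\alpha$ at both limits. Two ordered vectors with this property are equal.

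Several ingredients are not new. The induction that shows monotonicity of the iterates, and the idea of inserting the old bounds into the problem for the new data in (c), are from \citealp{BKS}. The observation that an enlarged level puts the upper iterates into the confidence set is from \citealp{KB}. Sums of p-values at points where all Bonferroni ratios agree appear in \citealp[Section~5.1]{BK}. Our comparison step adapts a standard argument for M-functions and gross substitutes, see \citealp{Rheinboldt} and \citealp{GSV}. The treatment of the local levels uses the classical theory of absorbing Markov chains (\citealp{KS}) and of state reduction (\citealp{GTH}). We prove everything that we use from these sources.

Section~\ref{sec:setup} fixes the assumptions and the notion of informativeness. Section~\ref{sec:bounds} describes the bounds and states the theorem with its two auxiliary results. Section~\ref{sec:discussion} contains a discussion. The complete proofs are in the Appendix.

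\section{Graphical tests and informativeness for GSD}\label{sec:setup}
\subsection{Set-up}\label{sec:assumptions}
Let $\alpha\in(0,1)$ and consider the hypotheses $H_j:\theta_j\leq0$, $1\leq j\leq m$. A graph consists of initial levels $\alpha_j\geq0$ with $\sum_j\alpha_j=\alpha$ and transition weights $g_{ij}\geq0$ with $g_{ii}=0$ and $\sigma_i:=\sum_jg_{ij}\leq1$. It need not be complete, i.e., $\sigma_i<1$ is allowed. Rejecting a node $i$ removes it and changes the remaining graph by
\begin{align}
\alpha_j\rightarrow\alpha_j+\alpha_ig_{ij},\qquad
g_{jh}\rightarrow\frac{g_{jh}+g_{ji}g_{ih}}{1-g_{ji}g_{ij}},\label{eq:update}
\end{align}
where the new weight is $0$ if $j=h$ or if the denominator vanishes. We write $\Rinf=[-\infty,\infty)$, with the usual notion of convergence to $-\infty$. Inequalities, limits and maxima ($\vee$) of vectors are taken component-wise.

At stage $k$ of the trial, the shifted hypothesis $H_j^t:\theta_j\leq t$ has the local p-value $p_{j,k}(t)=1-\Phi((\hat\theta_{j,k}-t)/\mathrm{SE}_{j,k})$. A group sequential test of level $\gamma$ compares it with a nominal level $\alpha^*_{j,k}(\gamma)\in[0,\gamma]$. Like \citealp{KB}, we assume that $\alpha^*_{j,k}$ is continuous and strictly increasing on $(0,1]$. With $\alpha^*_{j,k}(0)=0$, the repeated and sequential p-values are then
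\begin{align*}
p^r_{j,k}(t)=(\alpha^*_{j,k})^{-1}\bigl(\min\{p_{j,k}(t),\alpha^*_{j,k}(1)\}\bigr)
\quad\text{and}\quad
p^s_{j,k}(t)=\min_{k'\leq k}p^r_{j,k'}(t).
\end{align*}
We fix the data, a stage $k$ and $\lambda\in\{r,s\}$. Let $k_j^*\leq k$ be the latest stage at which data for $H_j$ were collected, and put $p_j:=p^\lambda_{j,k_j^*}$. Only the following property of these functions will be used.
\begin{itemize}
\item[(P)] The function $p_j:\Rinf\to[0,1]$ is continuous and non-decreasing, $p_j(-\infty)=0$, and every value in $[0,1)$ is taken exactly once.
\end{itemize}
For $\lambda=r$ this is immediate from the formula above. It follows for $\lambda=s$ because (P) is preserved under finite minima.

\subsection{Informativeness}
Let $x$ and $x'$ be data sets with the same stages $k_j^*$ and with p-values $p_j$ and $p_j'$. Following \citealp{KB}, $x'$ gives \emph{more evidence} against $H_j$ if $p_j'(t)<p_j(t)$ for all real $t$ with $p_j'(t)<1$. If $p_j'(t)\leq p_j(t)$ for these $t$, we say that it gives \emph{at least as much evidence}. This covers their two cases of stronger and of the same evidence.

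The word gatekeeper is used as in the proofs of \citealp{BKS} and \citealp{KB}: ``$H_j$ has no gatekeeper'' means $\alpha_j>0$, and a gatekeeper for $H_j$ is a hypothesis $H_i$ that passes level to it, so that $g_{ij}>0$. Their definition then reads as follows.

\begin{definition}\label{def:informative}
Lower bounds $L=(L_1,\dots,L_m)$ are \emph{informative} if, for every $j$,
\begin{itemize}
\item[(a)] $L_j>-\infty$ whenever $\alpha_j>0$ or there is an $i$ with $g_{ij}>0$ and $L_i>0$;
\item[(b)] $L_j(x')>L_j(x)$ whenever $L_j(x)>-\infty$ and $x'$ gives more evidence than $x$ against $H_j$ and at least as much against all other hypotheses.
\end{itemize}
\end{definition}

\section{Informative simultaneous confidence bounds}\label{sec:bounds}
\subsection{Characteristics of the local levels}
Fix an information weight $q\in(0,1)$ and put $Q(t):=q^{t\vee0}$. For $\mu\in\Rinf^m$, the \emph{dual graph} $G^\mu$ of \citealp{BKS} is built from the original graph in two steps. First, the transition weights are replaced by
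\begin{align*}
P_{ij}(\mu):=(1-Q(\mu_i))\,g_{ij}.
\end{align*}
Second, node $j$ is renamed $H_j^{\mu_j}$ if $\mu_j\leq0$. If $\mu_j>0$, a new node $H_j^{\mu_j}$ with level $0$ is attached to node $j$ by an arrow that carries the remaining weight
\begin{align*}
c_j(\mu_j):=1-\sigma_j(1-Q(\mu_j))\geq Q(\mu_j).
\end{align*}
In both cases no arrow leaves the \emph{shifted node} $H_j^{\mu_j}$. Note that $c_j=Q$ for a complete graph, and that the formula gives $c_j(\mu_j)=1$ for $\mu_j\leq0$.

The \emph{local level} $\alpha_j^\mu$ is the level of $H_j^{\mu_j}$ after all unshifted nodes have been rejected with (\ref{eq:update}). It depends on $\mu$ only through $\mu\vee0$. The function $\nu_j$ is defined by
\begin{align*}
\alpha_j^\mu=Q(\mu_j)\,\nu_j(\mu)\,\alpha.
\end{align*}

\begin{proposition}\label{prop:levels}
For all $\mu\in\Rinf^m$ and all $j$:
\begin{itemize}
\item[(i)] $\sum_i\alpha_i^\mu=\alpha$, i.e., $\sum_iQ(\mu_i)\nu_i(\mu)=1$;
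\item[(ii)] $\nu_j$ is non-negative and non-decreasing in every component;
\item[(iii)] $\nu_j(\mu)>0$ if and only if $\alpha_j>0$ or there is an $i$ with $g_{ij}>0$, $\mu_i>0$ and $\nu_i(\mu)>0$.
\end{itemize}
\end{proposition}

Properties (i) and (ii) are due to \citealp{BKS}. In Appendix~\ref{app:levels} we obtain all three from one fact: $\alpha_j^\mu/\alpha$ is the probability that a random walk on $G^\mu$ ends in $H_j^{\mu_j}$.

\begin{example}
In the hierarchical test with four hypotheses, $\alpha_1=\alpha$ and $g_{12}=g_{23}=g_{34}=1$. Let $\mu_1,\mu_2>0$ and $\mu_3\leq0$. The walk starts in $H_1$ and turns off to $H_1^{\mu_1}$ with probability $q^{\mu_1}$. Otherwise it reaches $H_2$, where it turns off with probability $q^{\mu_2}$. It cannot pass the third node. The local levels are therefore
\begin{align*}
\alpha q^{\mu_1},\qquad\alpha(1-q^{\mu_1})q^{\mu_2},\qquad\alpha(1-q^{\mu_1})(1-q^{\mu_2}),\qquad0.
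\end{align*}
\end{example}

\subsection{The confidence bounds and the primary algorithm}
The confidence set and its projected bounds, denoted by $C_k^\lambda$ and $L_k^\lambda$ in \citealp{KB}, are
\begin{align*}
C:=\{v\in\R^m:p_j(v_j)>\alpha_j^v\text{ for all }j\}\quad\text{and}\quad L_j:=\inf\{v_j:v\in C\}.
\end{align*}
The original definition omits the indices with $\alpha_j^v=0$. This gives the same set, because $p_j>0$ on $\R$. The next lemma is the only place where the definition of $L$ enters the proof.

\begin{lemma}\label{lem:comparison}
Assume (P) and let $u\in\Rinf^m$.
\begin{itemize}
\item[(i)] If $p_j(u_j)\leq\alpha_j^u$ for all $j$, then $u\leq L$.
\item[(ii)] If there is a $\kappa>1$ with $p_j(u_j)\geq\kappa\,\alpha_j^u$ for all $j$, then $u\geq L$.
\end{itemize}
\end{lemma}

We write the algorithm of \citealp{KB} in terms of $f_j:=p_j/Q$. By (P), this function is continuous and non-decreasing and maps $\Rinf$ onto $[0,\infty)$.

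\begin{primary}
Let $(\delta^{(\ell)})_{\ell\geq0}$ decrease strictly to $0$, with $\alpha+\delta^{(0)}<1$. Starting vectors $\mu^{(0)},\rho^{(0)}\in\Rinf^m$ are \emph{valid} if, for $\ell=0$,
\begin{align}
f_j(\mu_j^{(\ell)})\leq\alpha\,\nu_j(\mu^{(\ell)}),\qquad
f_j(\rho_j^{(\ell)})\geq(\alpha+\delta^{(\ell)})\,\nu_j(\rho^{(\ell)}),\qquad1\leq j\leq m.\label{eq:valid}
\end{align}
For $\ell=0,1,\dots$, the next approximations are found by solving
\begin{align}
f_j(\mu_j^{(\ell+1)})=\alpha\,\nu_j(\mu^{(\ell)}),\qquad
f_j(\rho_j^{(\ell+1)})=(\alpha+\delta^{(\ell)})\,\nu_j(\rho^{(\ell)}),\qquad1\leq j\leq m.\label{eq:step}
\end{align}
\end{primary}

These equations are solvable since $f_j$ is onto. If there are several solutions, any of them may be taken. Valid starting vectors always exist: take $\mu_j^{(0)}=-\infty$ and, since $Q(\mu_j)\nu_j(\mu)\leq1$ for all $\mu$, take $\rho_j^{(0)}=p_j^{-1}(\alpha+\delta^{(0)})$. As in the original statement, the theorem concerns the infinite sequences, without a stop criterion.

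\begin{theorem}[\citealp{KB}]\label{thm:main}
Consider any graph as in Section~\ref{sec:assumptions}, any $q\in(0,1)$ and p-values satisfying (P), for instance the repeated or sequential p-values above at any stage.
\begin{itemize}
\item[(a)] For every valid $\mu^{(0)}$, the sequence $(\mu^{(\ell)})$ is non-decreasing and converges to $L$ in $\Rinf^m$.
\item[(b)] For every valid $\rho^{(0)}$, the sequence $(\rho^{(\ell)})$ is non-increasing and converges to $L$ in $\Rinf^m$.
\item[(c)] The bounds $L$ are informative.
\end{itemize}
\end{theorem}

Lemma~\ref{lem:comparison} and parts (a) and (b) are proven in Appendix~\ref{app:convergence}, and part (c) in Appendix~\ref{app:informative}. The proof also shows that the condition in Definition~\ref{def:informative}(a) is necessary for $L_j>-\infty$. Hence nothing is lost by the meaning we have given to gatekeepers.

\begin{remark}\label{rem:error}
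The proof yields $\sum_jp_j(L_j)=\alpha$. Together with $\mu^{(\ell)}\leq L$, this gives
\begin{align*}
\mu_j^{(\ell)}\leq L_j\leq p_j^{-1}\Bigl(\alpha-\sum_{i\neq j}p_i(\mu_i^{(\ell)})\Bigr),\qquad1\leq j\leq m.
\end{align*}
By (a) and the continuity of $p_j^{-1}:[0,1)\to\Rinf$, both sides converge to $L_j$. The accuracy of the lower approximation can thus be bounded without running the upper iteration.
\end{remark}

\section{Summary and Discussion}\label{sec:discussion}
We have proven the main theorem of \citealp{KB} from the update rule (\ref{eq:update}) and property (P). The convergence proof rests on the fact that the local levels always add up to $\alpha$. In Lemma~\ref{lem:comparison}, this prevents a lower iterate from exceeding a point of the confidence set in any component. In the limit, it leaves no room for a gap between the two iterations. Independence of the starting vector, which was a separate step of the earlier proof, is now a consequence.

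For parts (a) and (b), the graph enters only through Proposition~\ref{prop:levels}(i) and (ii) and through the dependence of the levels on $\mu\vee0$ alone. Given these properties, the factor $Q$ only has to be positive, continuous and non-increasing, and it may depend on $j$. The group sequential structure enters only through (P). In particular, the proof also covers the single-stage bounds of \citealp{BKS}.

\appendix

\section{Proof of the properties of the local levels}\label{app:levels}
\begin{proof}[Proof of Proposition~\ref{prop:levels}]
Start a random walk on $G^\mu$ in each node with probability equal to its level divided by $\alpha$. The walk moves according to the transition weights and ends when it is in a shifted node. The weights leaving an unshifted node $j$ sum to $1$, and the weight $c_j(\mu_j)>0$ leads to a shifted node. So the walk ends almost surely, wherever it starts.

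We claim that rejecting an unshifted node $i$ does not change the distribution of the end point. In this paragraph, $\alpha_j$ and $g_{jh}$ refer to the current graph. Delete all visits to $i$ from the path. The resulting walk starts in $j$ with probability $(\alpha_j+\alpha_ig_{ij})/\alpha$ and moves from $j$ to $h\neq j$ with probability $g_{jh}+g_{ji}g_{ih}$. It repeats $j$ with probability $g_{ji}g_{ij}$, which is less than $1$ because the walk from $j$ ends. Now merge immediate repetitions, which divides the other transition probabilities by $1-g_{ji}g_{ij}$. By (\ref{eq:update}), we have obtained the walk on the updated graph. Neither operation changes the end point of a path. This proves the claim, and the new walk again ends almost surely from every node.

After all rejections, the walk ends where it starts. Hence $\alpha_j^\mu/\alpha$ is the probability that the walk on $G^\mu$ ends in $H_j^{\mu_j}$, which gives (i).

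Let $a=(\alpha_1,\dots,\alpha_m)$ be the row vector of initial levels. Summing over the number $n$ of steps that the walk takes among the $m$ original nodes, we get
\begin{align*}
\alpha_j^\mu=c_j(\mu_j)\,y_j(\mu),\qquad\text{where}\quad y(\mu):=\sum_{n\geq0}aP(\mu)^n.
\end{align*}
The series converges since all row sums of $P(\mu)$ are less than $1$. Therefore
\begin{align*}
\alpha\,\nu_j(\mu)=\Bigl(\sigma_j+\frac{1-\sigma_j}{Q(\mu_j)}\Bigr)\,y_j(\mu).
\end{align*}
The first factor is positive and non-decreasing. The entries of $P(\mu)$, and hence those of $y(\mu)$, are non-negative and non-decreasing. This gives (ii). Finally, $\nu_j(\mu)>0$ if and only if $y_j(\mu)>0$, so (iii) follows from $y_j(\mu)=\alpha_j+\sum_iy_i(\mu)(1-Q(\mu_i))g_{ij}$.
\end{proof}

\section{Proof of the lower and upper estimates}\label{app:convergence}
\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
(i) Let $v\in C$ and $w:=u\vee v$. By Proposition~\ref{prop:levels}(ii), raising components other than the $j$-th does not lower the $j$-th local level. Hence
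\begin{align*}
\alpha_j^w&\geq\alpha_j^v&&\text{if }u_j\leq v_j,\\
\alpha_j^w&\geq\alpha_j^u\geq p_j(u_j)\geq p_j(v_j)>\alpha_j^v&&\text{if }u_j>v_j.
\end{align*}
Since $\sum_j\alpha_j^w=\alpha=\sum_j\alpha_j^v$, the second case cannot occur. Thus $u\leq v$ for all $v\in C$, i.e., $u\leq L$.

(ii) For real $t<0$, put $v:=u\vee(t,\dots,t)\in\R^m$. Then $\alpha_j^v=\alpha_j^u$, so $p_j(v_j)\geq\kappa\,\alpha_j^v$. As also $p_j(v_j)>0$, we have $p_j(v_j)>\alpha_j^v$ for all $j$. Hence $v\in C$ and $L\leq v$. Now let $t\to-\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Since valid starting vectors of both kinds exist, it suffices to treat an arbitrary pair of them.

\emph{The iterations enclose $L$.} Suppose that (\ref{eq:valid}) holds for some $\ell$. Comparing it with (\ref{eq:step}) gives $f_j(\mu_j^{(\ell)})\leq f_j(\mu_j^{(\ell+1)})$ and $f_j(\rho_j^{(\ell)})\geq f_j(\rho_j^{(\ell+1)})$. It follows that
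\begin{align*}
\mu_j^{(\ell)}\leq\mu_j^{(\ell+1)}\quad\text{and}\quad\rho_j^{(\ell)}\geq\rho_j^{(\ell+1)}.
\end{align*}
Indeed, where the inequality in (\ref{eq:valid}) is strict, this is the monotonicity of $f_j$. Where it is an equality, the p-value of the current component is at most $\alpha+\delta^{(0)}<1$ by Proposition~\ref{prop:levels}(i). By (P), $p_j$ and hence $f_j$ then takes its current value at no other point, and the component does not move.

By (\ref{eq:step}), the monotonicity of $\nu_j$ and $\delta^{(\ell+1)}<\delta^{(\ell)}$, the inequalities (\ref{eq:valid}) now hold for $\ell+1$. By induction they hold for all $\ell$, and both sequences are monotone. Lemma~\ref{lem:comparison}, with $\kappa=1+\delta^{(\ell)}/\alpha$, gives $\mu^{(\ell)}\leq L\leq\rho^{(\ell)}$. So the sequences have limits in $\Rinf^m$, and
\begin{align}
\mu^\infty\leq L\leq\rho^\infty.\label{eq:enclosure}
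\end{align}

\emph{The limits agree.} Multiply the equations (\ref{eq:step}) by $Q(\mu_j^{(\ell)})$ and $Q(\rho_j^{(\ell)})$, respectively, and sum over $j$. By Proposition~\ref{prop:levels}(i),
\begin{align*}
\sum_jQ(\mu_j^{(\ell)})f_j(\mu_j^{(\ell+1)})=\alpha,\qquad
\sum_jQ(\rho_j^{(\ell)})f_j(\rho_j^{(\ell+1)})=\alpha+\delta^{(\ell)}.
\end{align*}
The functions $Q$ and $f_j$ are continuous on $\Rinf$ and $Qf_j=p_j$. Letting $\ell\to\infty$ yields
\begin{align*}
\sum_jp_j(\mu_j^\infty)=\alpha=\sum_jp_j(\rho_j^\infty).
\end{align*}
By (\ref{eq:enclosure}), each term on the left is at most the corresponding term on the right. Hence $p_j(\mu_j^\infty)=p_j(\rho_j^\infty)\leq\alpha<1$ for all $j$. Now (P) gives $\mu^\infty=\rho^\infty$, and both equal $L$ by (\ref{eq:enclosure}).
\end{proof}

\section{Proof of informativeness}\label{app:informative}
\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
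From $\mu^{(\ell)}\leq L\leq\rho^{(\ell)}$, (\ref{eq:step}) and the monotonicity of $\nu_j$ we have $f_j(\mu_j^{(\ell+1)})\leq\alpha\,\nu_j(L)\leq f_j(\rho_j^{(\ell+1)})$. In the limit,
\begin{align}
f_j(L_j)=\alpha\,\nu_j(L),\quad\text{i.e.,}\quad p_j(L_j)=\alpha_j^L,\qquad1\leq j\leq m.\label{eq:limit}
\end{align}
Thus $L_j>-\infty$ if and only if $\nu_j(L)>0$. In particular, $L_i>0$ implies $\nu_i(L)>0$. Proposition~\ref{prop:levels}(iii) therefore says that $L_j>-\infty$ if and only if $\alpha_j>0$ or there is an $i$ with $g_{ij}>0$ and $L_i>0$. This proves part (a) of Definition~\ref{def:informative} and its converse.

Now let $x$, $x'$ and $j$ be as in part (b) of the definition, and mark the quantities belonging to $x'$ with a prime. For every $i$ we have $p_i'(L_i)<1$. Otherwise (P) would give a real $t<L_i$ with $\alpha<p_i'(t)<1$, whereas the assumption on the evidence and (\ref{eq:limit}) give $p_i'(t)\leq p_i(t)\leq p_i(L_i)\leq\alpha$.

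The assumption on the evidence thus applies at every finite $L_i$, and both p-values vanish if $L_i=-\infty$. So $p_i'(L_i)\leq p_i(L_i)=\alpha_i^L$ for all $i$, with strict inequality for $i=j$. Lemma~\ref{lem:comparison}(i) for the data $x'$ gives $L\leq L'$. Using (\ref{eq:limit}) for both data sets, we obtain
\begin{align*}
f_j'(L_j)<f_j(L_j)=\alpha\,\nu_j(L)\leq\alpha\,\nu_j(L')=f_j'(L_j').
\end{align*}
Since $f_j'=p_j'/Q$ is non-decreasing, $L_j'>L_j$.
\end{proof}

\end{document}
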